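# An Approximation Scheme for Black-Box Sparse AUC Maximization with Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) is a standard measure for imbalanced classification, and an $\ell_0$ constraint keeps a scoring model small. Hard-thresholding methods for this problem minimize a surrogate loss, and their guarantees do not bound the AUC. We study the AUC itself, for black-box scorers that are linear in $d$ features. We assume that the features are independent and that both class probabilities are bounded below by a constant. The feature distributions and the labels are otherwise arbitrary.

For every fixed $\varepsilon>0$, we give an algorithm that runs in time polynomial in $d$ and uses $\mathrm{poly}(k)\log d$ examples. It returns a scorer with at most $k$ nonzero weights whose AUC is within $\varepsilon$ of the best such scorer. The running time is doubly exponential in a power of $1/\varepsilon$. The same algorithm is a proper agnostic learner for halfspaces, sparse or not, under every product distribution. Good conditioning cannot replace independence: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such scheme exists for Gaussian features with covariance in any fixed spectral neighborhood of the identity.

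## 1 INTRODUCTION

The AUC of a scorer is the probability that it ranks a random positive example above a random negative one (Hanley and McNeil, 1982). In high dimensions, one would like the largest AUC attainable with $k$ features. Both the objective and the constraint are combinatorial, so scalable methods replace the AUC by a square loss and enforce sparsity by hard thresholding (Yang et al., 2020; Wang et al., 2026a).

Wang et al. (2026b) brought this approach to scorers that can only be evaluated. Their algorithm, ZO-SCHT, is analyzed under restricted strong convexity, with a working sparsity that generally exceeds that of the target. The conclusion is convergence to a neighborhood of the surrogate minimizer.

Even exact minimization of the surrogate can give a poor AUC. Let $x_1,x_2$ be independent and symmetric, with $|x_2|=1$, and with $|x_1|=L$ with probability $1/L$ and $|x_1|=1$ otherwise. Let the label be $\operatorname{sgn}x_1$ with probability $0.9$ and $\operatorname{sgn}x_2$ otherwise. The first feature has AUC $0.95$ and the second has AUC $0.55$. Yet the reduction in square loss available from $x_1$ is $O(1/L)$. For large $L$, the best $1$-sparse surrogate model therefore uses $x_2$.

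We ask whether the original problem can be solved, with the true AUC, the true sparsity budget and no model for the labels. For independent features the answer is yes, to any fixed accuracy. We show that a weight vector interacts with the labels only through a bounded number of sums over its coordinates. Dynamic programming then matches these sums using as few nonzero weights as possible.

Our contributions are as follows.

- For independent features and class probabilities bounded below, we give a polynomial-time approximation scheme for $\ell_0$-constrained AUC maximization over scorers linear in the features (Corollary 1). It needs no moment, density or margin condition, and its sample size is logarithmic in $d$.
- We obtain a proper agnostic learner for $k$-sparse halfspaces under every product distribution, running in polynomial time for fixed accuracy (Theorem 1). To our knowledge, this is new even for $k=d$.
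- We prove that nearly isotropic Gaussian features admit no such scheme for the AUC unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2). The hard instances have a well-conditioned square surrogate.

## 2 RELATED WORK

**AUC maximization.** Ying et al. (2016) wrote the square surrogate as a saddle-point problem. The black-box method of Wang et al. (2026b) combines a compositional reformulation with the zeroth-order hard thresholding of de Vazelhes et al. (2022). For the true AUC, Zhou and Skiena (2023) proved NP-completeness and gave an exact algorithm that is exponential in $d$. Rudin and Wang (2018) and Shiina et al. (2026) use mixed-integer programming, the latter for a lower bound on the AUC. Enumerating supports takes time $d^{\Omega(k)}$ when $k\le\sqrt d$, whereas our exponent does not depend on $k$.

**Agnostic learning of halfspaces.** Polynomial regression learns halfspaces in time $d^{\mathrm{poly}(1/\varepsilon)}$ under the uniform and Gaussian distributions (Kalai et al., 2008), and under all product distributions (Blais et al., 2010). Its output is not a halfspace. Proper learners are known for Gaussian features (Diakonikolas et al., 2021a; Tikhonov and Vasilyan, 2026). De, Mossel, Nadimpalli and Neeman treat the uniform cube; we know that work only through its description in arXiv:2612.42369. We borrow the spectral reduction of low-degree coefficients from Diakonikolas et al. (2021a), an idea that also appears in Fernandez de la Vega et al. (2005). Their proof uses rotation invariance, which arbitrary marginals and the $\ell_0$ constraint both destroy.

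**Optimization over independent sums.** Matching additive statistics underlies the covers of Daskalakis and Papadimitriou (2015) and the approximation schemes of Li and Yuan (2013). Daskalakis et al. (2014) and De (2018) separate large from small summands in threshold problems. These problems have no labels. Our trimming step is the classical one of Ibarra and Kim (1975). The new ingredients are a summary of linear forms that is valid for arbitrary marginals, and an additive sketch of its joint law with the label.

## 3 METHOD

### 3.1 Preliminaries and Notations

We write $[n]=\{1,\dots,n\}$ and call $w$ $k$-sparse if $\|w\|_0\le k$. Throughout, $1\le k\le d$ and $d\ge2$. The letter $C$ denotes absolute constants that may change between occurrences. We count real arithmetic operations, and allow elementary functions and symmetric eigendecompositions at polynomial cost.

As in Section 5.2 of Wang et al. (2026b), the scorer is $h(w;x)=\sum_l w_l\phi_l(x)$, and only its values are accessible. The $d$ queries $h(e_l;x)$ reveal the features of an example. From now on, $x\in\mathbb R^d$ denotes this feature vector.

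For $y\in\{\pm1\}$, let $r=\Pr(y=1)$. For independent examples $(x,y)$ and $(x',y')$, define
$$\mathrm{AUC}(w)=\Pr\big(\langle w,x-x'\rangle>0\mid y=1,y'=-1\big)+\tfrac12\Pr\big(\langle w,x-x'\rangle=0\mid y=1,y'=-1\big).$$

### 3.2 Equivalent Reformulation

We solve a more general problem. For a random pair $(x,y)\in\mathbb R^d\times[-1,1]$, we maximize
$$G(w,\theta)=\mathbb E\big[y\,\mathbf 1\{\langle w,x\rangle>\theta\}\big]\qquad\text{subject to }\|w\|_0\le k .$$

**Proposition 1.** *(Proof in Appendix B) For the pair $(x-x',(y-y')/2)$, we have $G(w,0)=r(1-r)(2\,\mathrm{AUC}(w)-1)$. If $x$ has independent coordinates, then $x-x'$ has independent symmetric coordinates.*

### 3.3 Coefficient Estimator

Assume that $x$ has independent coordinates. Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and set
$$B=\varepsilon^{-4},\quad R=\varepsilon^{-5},\quad Q=\varepsilon^{-19}+1,\quad n=2k/\varepsilon,$$
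$$p=\lceil C_1Q\log(1/\varepsilon)\rceil,\quad m=C_2p,\quad \alpha=\varepsilon^{C_3m},\quad \lambda=\alpha^3 .$$
Here $C_1,C_2,C_3$ are large absolute integers, chosen in this order.

Let $F_l$ be the distribution function of $x_l$. The *rank* of $x_l$ is drawn uniformly from $[F_l(x_l-),F_l(x_l)]$, so it is uniform on $[0,1]$. Its *bin* is $\omega_l=\lceil n\cdot\mathrm{rank}\rceil$. Thus $\omega$ is uniform on $[n]^d$. Put $\eta(\omega)=\mathbb E[y\mid\omega]$.

Fix a real orthonormal basis $\psi_1,\dots,\psi_{n-1}$ of the mean-zero functions on $[n]$. A *coefficient of order $q$* is a number $c=\mathbb E[\eta\prod_{i\le q}\psi_{a_i}(\omega_{l_i})]$ with $l_1,\dots,l_q$ distinct.

**Proposition 2.** *(Proof in Appendix C) Using $(k/\varepsilon)^{O(m)}\log d$ examples and time $(d/\varepsilon)^{O(m)}$, one can compute tables $X_l:[n]\to\mathbb R$ and estimates $\hat c$ such that, with probability $0.995$:*

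*(a) $|G(w,\theta)-\mathbb E[\eta\,\chi_{w,\theta}]|\le\varepsilon$ for all $k$-sparse $w$ and all $\theta$, where $\chi_{w,\theta}=\mathbf 1\{\sum_l w_lX_l(\omega_l)>\theta\}$;*

*(b) $|\hat c|\le|c|$ and $|\hat c-c|\le2\alpha(kn)^{-m/2}$ for all coefficients of orders $1,\dots,m$.*

*If every $x_l$ is symmetric, each $X_l(\omega_l)$ can be made symmetric.*

We shift each table so that $0$ is a median, leaving symmetric tables unchanged. This only shifts thresholds.

Index $\mathbb R^D$, with $D=d(n-1)$, by pairs $(l,a)$. Let $T_q$ be the symmetric order-$q$ tensor with entries $c/q!$, and with zeros where some $l$ repeats. Define $\hat T_q$ likewise from the estimates. Bessel's inequality gives $\|\hat T_q\|_F^2\le\|T_q\|_F^2\le1/q!$.

View $\hat T_q$ as a $D\times D^{q-1}$ matrix. Let $\mathcal E$ be the span of the eigenvectors of $\sum_{q=1}^m\hat T_q\hat T_q^\top$ with eigenvalue above $\alpha^2$. This matrix has trace at most $2$, so
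$$\dim\mathcal E\le2/\alpha^2,\qquad \|\hat T_q[g,\cdot]\|_F\le\alpha\|g\|\quad\text{for }g\perp\mathcal E.\tag{1}$$
The tensors are real, so the second bound also holds for complex $g$.

### 3.4 Algorithm

**Summaries.** Given $w$, let $u_l=w_lX_l(\omega_l)$ and $S=\sum_lu_l$. A value is *small* if it lies in $[-1,1]$, and *large* otherwise. Put $s_l=u_l\mathbf 1\{|u_l|\le1\}$ and $\Delta(w)=\sum_l\mathbb Es_l$. The *energy* of $w$ is $\sum_l\epsilon_l$, where $\epsilon_l=\mathbb E\min\{1,u_l^2\}$.

Breakpoints $1=b_0<b_1<\dots<b_Q$ define $4Q$ *cells*: the points $\pm b_j$ and the open intervals $\pm(b_{j-1},b_j)$, for $j\in[Q]$. If $|u_l|\le b_Q$ always holds, the *summary* of $w$ is the random vector $U(w)=(N,W)$, where
$$N_I=\#\{l:u_l\in I\}\ \text{ for each cell }I,\qquad W=\sum_l(s_l-\mathbb Es_l).$$
For a count vector $\nu$, let $\mathrm{lo}_b(\nu)=\sum_I\nu_I\inf I$ and $\mathrm{hi}_b(\nu)=\sum_I\nu_I\sup I$. Then
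$$\mathrm{lo}_b(N)+W\le S-\Delta(w)\le\mathrm{hi}_b(N)+W.\tag{2}$$

Let $\mathcal K=\{(\nu,z):\|\nu\|_1\le R,\ |z|\le R\}$. If the energy is at most $3B$, the inequalities of Markov and Chebyshev give
$$\Pr(U(w)\notin\mathcal K)\le4\varepsilon.\tag{3}$$
A *test function* is a map $f(\nu,z)\in[0,1]$ that is $\varepsilon$-Lipschitz in $z$.

**Templates.** The *marks* are $\pm b_1,\dots,\pm b_Q$ and the multiples of $1/d$ in $[-1,1]$. The *critical weights* of coordinate $l$ are the ratios $\beta/a$, where $\beta$ is a mark and $a$ is a nonzero value of $X_l$. Consider the following affine functions of $(b,\tau)\in\mathbb R^{Q+1}$:

1. differences of two marks;
2. differences of two critical weights of the same coordinate;
3. $\mathrm{lo}_b(\nu)-\tau+g$ and $\mathrm{hi}_b(\nu)-\tau+g$, for count vectors with $\|\nu\|_1\le R$ and integers $|g|\le R$.

Choose one point $(\hat b,\hat\tau)$ for each sign pattern that these functions take on $\{1<b_1<\dots<b_Q\}$. A *template* is such a point together with a mode, *diffuse* or *atomic*.

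The *options* of coordinate $l$ are $0$, its critical weights at $\hat b$, and the midpoints of consecutive critical weights. We delete options that produce a value outside $[-\hat b_Q,\hat b_Q]$. In atomic mode, we also delete those that produce a nonzero small value. A *selection* is a vector whose entries are options. Its summary is taken with respect to $\hat b$.

**Proposition 3.** *(Proof in Appendix D) For every $(w,\theta)$ there are a template, a selection $\tilde w$ of energy at most $2B$ with $\|\tilde w\|_0\le\|w\|_0$, and test functions $f^-\le f^+$ such that:*

*(a) $\mathbb E(f^+-f^-)(U(\tilde w))\le C\varepsilon$ and $\mathbb E|\chi_{w,\theta}-f^-(U(\tilde w))|\le C\varepsilon$;*

*(b) every selection $w'$, with $\theta'=\hat\tau+\Delta(w')$, satisfies $f^-(U(w'))\le\chi_{w',\theta'}\le f^+(U(w'))$ whenever $U(w')\in\mathcal K$.*

*If the tables are symmetric and $\theta=0$, then $\theta'=0$.*

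**Sketches.** Let
$$\mathcal T=\{2\pi j/(4R):j\in\mathbb Z,\ |j|\le4R\}^{4Q+1},\qquad \mathcal Z=\{e^{2\pi ij/p}/100:0\le j<p\}.$$
For an option of coordinate $l$, and for $t=((t_I)_I,t_0)\in\mathcal T$ and $z\in\mathcal Z$, put
$$V_l=\sum_It_I\mathbf 1\{u_l\in I\}+t_0(s_l-\mathbb Es_l),\qquad M_l=\mathbb Ee^{zV_l},\qquad \xi_l=e^{zV_l}/M_l-1.$$
Let $v_l\in\mathbb C^D$ hold the coordinates of $\xi_l$ in the basis $\psi_a(\omega_l)$, with zeros outside block $l$.

The *sketch* of the option lists $\epsilon_l$ and, for all $(t,z)$, the numbers $\log M_l$ and $\langle g,v_l\rangle$, where $g$ runs over an orthonormal basis of $\mathcal E$. Each complex number is stored as the positive and negative parts of its real and imaginary parts. We then add $\lambda/d$ to every entry. The sketch of a partial selection is the sum of the sketches of its options.

Let $h_0=\lceil\log_2d\rceil$. To *trim* a list of partial selections, group them by the values $\lfloor(h_0+1)\lambda^{-1}\log(\text{entry})\rfloor$ of all sketch entries. From each group, keep one member with the fewest nonzero weights.

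**Algorithm 1: Sparse Threshold Maximization**

**Input:** sparsity $k$, accuracy $\varepsilon$, labeled examples.

1. Compute the tables and the subspace $\mathcal E$.
2. For each template:
   - Place the coordinates at the leaves of a balanced binary tree, and give each leaf its trimmed list of options.
   - At each internal node, form all concatenations from the lists of its two children, and trim.
   - Record $(w',\hat\tau+\Delta(w'))$ for each $k$-sparse $w'$ at the root.
3. Undo the shift of the tables in the recorded thresholds. If the threshold is required to be zero, discard the other pairs.
4. Return the recorded pair with the largest empirical value of $G$ on a fresh sample.

**Proposition 4.** *(Proof in Appendix E) Suppose that Proposition 2(b) holds. For each template and each $k$-sparse selection $\tilde w$ of energy at most $2B$, the root list contains a $k$-sparse $w'$ of energy at most $3B$ such that*
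$$\big|\mathbb E\big[\zeta\,\big(f(U(w'))-f(U(\tilde w))\big)\big]\big|\le C\varepsilon$$
*for every test function $f$ and both $\zeta=1$ and $\zeta=\eta$.*

## 4 APPROXIMATION ANALYSIS

### 4.1 Basic assumptions

**Assumption 1.** The coordinates of $x$ are independent. Their laws are unknown and arbitrary, and the conditional law of $y$ given $x$ is arbitrary.

**Assumption 2** (used only for the AUC). A number $r_0>0$ with $r_0\le\min\{r,1-r\}$ is known.

### 4.2 Main Theorem

**Theorem 1.** *(Proof in Appendix F.1) Let Assumption 1 hold, and let $y\in[-1,1]$ and $0<\varepsilon\le1/2$. Algorithm 1, run with accuracy parameter $\Theta(\varepsilon)$, uses*
$$(k/\varepsilon)^{\mathrm{poly}(1/\varepsilon)}\log d\ \text{ examples}\qquad\text{and}\qquad d^{\mathrm{poly}(1/\varepsilon)}\cdot2^{2^{\mathrm{poly}(1/\varepsilon)}}\ \text{ time}.$$
*With probability $0.99$, it returns $(\hat w,\hat\theta)$ with $\|\hat w\|_0\le k$ and*
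$$G(\hat w,\hat\theta)\ge\sup_{\|w\|_0\le k,\ \theta}G(w,\theta)-\varepsilon .$$
*If every $x_l$ is symmetric, the same holds with all thresholds fixed at zero.*

**Remark 1.** For $y\in\{\pm1\}$, the classification error of the halfspace $(w,\theta)$ is $(1+\mathbb Ey)/2-G(w,\theta)$. Theorem 1 is therefore a proper agnostic learning result. For $k=d$, statistical query algorithms need complexity $d^{\Omega(1/\varepsilon^2)}$ already under the Gaussian distribution (Diakonikolas et al., 2021b). Our exponent is $O(\varepsilon^{-20})$, and we have not tried to reduce it.

**Corollary 1.** *(Proof in Appendix F.2) Let Assumptions 1 and 2 hold, let $0<\varepsilon\le1/2$, and put $K=1/(\varepsilon r_0)$. With probability $0.99$, one can find $\hat w$ with*
$$\|\hat w\|_0\le k,\qquad \mathrm{AUC}(\hat w)\ge\sup_{\|w\|_0\le k}\mathrm{AUC}(w)-\varepsilon .$$
*This takes $(kK)^{\mathrm{poly}(K)}\log d$ examples, $d$ scorer queries per example, and time $d^{\mathrm{poly}(K)}2^{2^{\mathrm{poly}(K)}}$.*

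Assumption 1 cannot be replaced by the conditioning hypotheses used in hard thresholding.

**Theorem 2.** *(Proof in Appendix F.3) There is an absolute constant $c_0>0$ with the following property. Fix a rational $\delta\in(0,1/12]$. Consider instances with $x\sim\mathcal N(0,\Sigma)$ and $y=\operatorname{sgn}\sum_lx_l$, where $\Sigma$ is known and has eigenvalues in $[1-3\delta,1+3\delta]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time Turing machine finds, on all such instances and with probability $2/3$, a $k$-sparse vector whose AUC is within $c_0\delta$ of the $k$-sparse optimum. This remains true for instances whose square surrogate has condition number below $3$.*

## 5 CONCLUSION

For independent features and a fixed lower bound on the class probabilities, $\ell_0$-constrained AUC maximization over linear combinations of the features has a polynomial-time approximation scheme. Weak correlations already rule out such a scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm is not practical, and we report no experiments. We leave open the best dependence on $\varepsilon$, the removal of $r_0$ from the exponent, and scorers that are nonlinear in $w$.

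# Supplementary Materials

## A Auxiliary Lemmas

**Lemma A.1** (Esseen, 1968). *Let $u_l$ be independent, with independent copies $u_l'$. For every interval $I$ of length $\Lambda>0$,*
$$\Pr\Big(\sum_lu_l\in I\Big)\le C\Big(\sum_l\mathbb E\min\{1,(u_l-u_l')^2/\Lambda^2\}\Big)^{-1/2}.$$

If $0$ is a median of $u_l$, then $\Pr(|u_l-u_l'|>t)\ge\frac12\Pr(|u_l|>t)$. In that case we may replace $u_l-u_l'$ by $u_l$, at the cost of changing $C$.

**Lemma A.2** (Jackson's theorem; see Zygmund, 1959, Chapter III). *An $L$-Lipschitz function of period $P$ is uniformly within $CLP/j$ of a trigonometric polynomial of period $P$ and degree at most $j$.*

**Lemma A.3** (see Edelsbrunner, 1987). *Any $j\ge q+1$ affine functions on $\mathbb R^q$ take $j^{O(q)}$ sign patterns in $\{-,0,+\}^j$. A point realizing each pattern can be found in time $j^{O(q)}$.*

**Lemma A.4.** *Let $F$ be entire, with $|F|\le K$ on $\{|z|\le2\}$ and $|F|\le\kappa$ on $\mathcal Z$. Then $|F(i)|\le p\,100^p\kappa+4K2^{-p}$.*

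*Proof.* Write $F(z)=\sum_qa_qz^q$. Cauchy's estimate gives $|a_q|\le K2^{-q}$. For $q<p$,
$$\frac1p\sum_{z\in\mathcal Z}F(z)z^{-q}=\sum_{j\ge0}a_{q+jp}100^{-jp}.$$
Hence $|a_q|\le100^p\kappa+K\sum_{j\ge1}2^{-q-jp}$. Sum this over $q<p$, and add $\sum_{q\ge p}|a_q|\le2K2^{-p}$. □

## B Proof of Proposition 1

The label $(y-y')/2$ equals $1$ on $\{y=1,y'=-1\}$, equals $-1$ on $\{y=-1,y'=1\}$, and vanishes otherwise. Exchange the two examples on the second event. This shows that $G(w,0)/(r(1-r))$ is the probability of ranking a positive-negative pair correctly, minus the probability of ranking it incorrectly. That difference is $2\,\mathrm{AUC}(w)-1$. The second assertion is immediate. □

## C Proof of Proposition 2

Put $\alpha_0=\alpha(kn)^{-m/2}$ and $\delta_0=\alpha_0/(8mn^{m/2+1})$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\delta_0^{-2}\log d)$ examples estimate all $F_l$ uniformly within $\delta_0$, with probability $0.999$.

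**Tables.** Let $X_l(j)$ be an empirical quantile of level $(j-\frac12)/n$. It is a true quantile of some level in $[(j-1)/n,j/n]$. In the symmetric case, use this definition for $j>n/2$ and set $X_l(n+1-j)=-X_l(j)$. This preserves the quantile property.

Split the line into two complementary half-lines, and let $q^*$ be the probability of the lower one under $x_l$. If $\omega_l=j$ and $j/n<q^*$, then $x_l$ and $X_l(j)$ both lie in the lower half-line, almost surely. If $(j-1)/n>q^*$, both lie in the upper one. So they are separated with probability at most $2/n$.

Now replace the coordinates in the support of $w$ by their table values, one at a time. By independence, each replacement changes the halfspace indicator with probability at most $2/n$. The total is at most $2k/n=\varepsilon$, which proves (a).

**Coefficients.** Compute bins from the empirical distribution functions. Such a bin differs from $\omega_l$ with probability at most $2n\delta_0$. Since $|\psi_a|\le\sqrt n$, using these bins changes each coefficient of order at most $m$ by at most $4mn^{m/2+1}\delta_0=\alpha_0/2$.

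By Hoeffding's inequality, $O(n^m\alpha_0^{-2}m\log(dn))$ fresh examples estimate all the perturbed coefficients within $\alpha_0/2$, with probability $0.999$. Move each estimate toward zero by $\alpha_0$, stopping at zero. This gives (b). □

## D Proof of Proposition 3

### D.1 Choosing the scale and the breakpoints

Let $\Lambda=1/\varepsilon$. Multiplying $(w,\theta)$ by a positive number does not change $\chi_{w,\theta}$. There are two cases, and they determine the mode of the template.

- *Atomic case:* $\sum_l\Pr(u_l\ne0)\le\varepsilon^{-2}$. Rescale so that all nonzero values are large. Put $\sigma=0$.
- *Diffuse case:* otherwise, continuity lets us rescale so that $\sum_l\mathbb E\min\{1,u_l^2/\Lambda^2\}=\varepsilon^{-2}$. Put $\sigma=1$.

In both cases, the energy is at most $B$ and $|s_l|\le\sigma$. In the diffuse case, Lemma A.1 gives
$$\Pr(|S-\theta|\le\Lambda+2)\le C\varepsilon.\tag{4}$$

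Let $\delta=\varepsilon^{15}$, and define $\mu(A)=\sum_l\Pr(|u_l|\in A)$ for $A\subseteq(1,\infty)$. The total mass of $\mu$ is at most $B$. Given $b_{j-1}$, let $b_j$ be the least $t$ with $\mu((b_{j-1},t])>\delta$. If there is no such $t$, let $b_j$ exceed $b_{j-1}$ and every possible value of every $|u_l|$.

The first alternative occurs at most $B/\delta=Q-1$ times. Hence all values lie in $[-b_Q,b_Q]$, and
$$\sum_l\Pr(u_l\in I)\le\delta\quad\text{for every open cell }I.\tag{5}$$

### D.2 Rounding the large values

Let $S^+$ and $S^-$ be obtained from $S$ by moving each large value to the supremum and the infimum of its cell, respectively.

**Lemma D.1.** *For every $t$, both $\Pr(S\le t,\ S^+>t+\sigma)$ and $\Pr(S>t,\ S^-\le t-\sigma)$ are at most $14\varepsilon$.*

*Proof.* Put $\gamma=\varepsilon^5$. In the diffuse case, call an open cell *long* if its length is at least $\gamma$. In the atomic case, call every open cell long. Let $S^\sharp$ be obtained by rounding up only the values in long cells.

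In the atomic case, $S^\sharp=S^+$. In the diffuse case, $S^+-S^\sharp\le\gamma\|N\|_1$, which exceeds $1$ with probability at most $\gamma B=\varepsilon$. It therefore suffices to prove $\Pr(S\le t<S^\sharp)\le13\varepsilon$.

Let $p_l=\Pr(|u_l|>1)$. Make each $l$ with $p_l>\gamma/2$ a block by itself. Group the other coordinates greedily into blocks whose sums of $p_l$ lie in $(\gamma/2,\gamma]$, except possibly for one block with a smaller sum. There are at most $3B/\gamma$ blocks. The probabilities that a block contains two large values sum to at most $\gamma B=\varepsilon$.

Round the blocks one at a time. Conditioning on the other blocks, we must bound $\Pr(Y\le t'<Y^\sharp)$ uniformly in $t'$. Here $Y$ is the sum over one block and $Y^\sharp$ is its rounded version.

Let $Z$ be the sum of the $s_l$ in this block, and let $Z_l=Z-s_l$. Suppose that $Y\le t'<Y^\sharp$ and that only coordinate $l$ of the block is large. Then $u_l$ lies in a long cell $I$, and $t'-Z_l$ lies in its closure $\bar I$. Now $Z_l$ is independent of $u_l$, and $|Z-Z_l|\le\sigma$. By (5), this event has probability at most
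$$\sum_{I\text{ long}}\sum_l\Pr(u_l\in I)\Pr(t'-Z_l\in\bar I)\le\delta\sum_{I\text{ long}}\Pr\big(\operatorname{dist}(t'-Z,I)\le\sigma\big)\le\frac{4\delta}\gamma .$$
The last step holds because any point is within distance $\sigma$ of at most $2/\gamma+2$ long cells.

Summing over the blocks gives $\varepsilon+12B\delta/\gamma^2=13\varepsilon$. For $S^-$, round down instead. The event $Y^\flat\le t'<Y$, with $Y^\flat$ the rounded-down block sum, leads to the same condition $t'-Z_l\in\bar I$. □

### D.3 Test functions

Let $\tau=\theta-\Delta(w)$. In the atomic case, put
$$f^-=\mathbf 1\{\mathrm{lo}_b(\nu)>\tau\},\qquad f^+=\mathbf 1\{\mathrm{hi}_b(\nu)>\tau\}.$$
In the diffuse case, let $\varrho(t)=\min\{1,\max\{0,t/\Lambda\}\}$ and put
$$f^-=\varrho(\mathrm{lo}_b(\nu)+z-\tau-1),\qquad f^+=1-\varrho(\tau-\mathrm{hi}_b(\nu)-z-1).$$
These are test functions with $f^-\le f^+$. Let $U$ be the summary of $w$ with respect to $b$. By (2), $f^-(U)\le\chi_{w,\theta}\le f^+(U)$.

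Suppose that $f^-(U)\ne f^+(U)$. In the atomic case, $S^-\le\theta<S^+$. In the diffuse case, $S^-<\theta+\Lambda+1$ and $S^+>\theta-\Lambda-1$. Apply Lemma D.1 with $t=\theta$ in the first case. In the second, apply it with $t=\theta\pm(\Lambda+2)$ and use (4). In both cases,
$$\mathbb E(f^+-f^-)(U)\le C\varepsilon.\tag{6}$$

### D.4 Passing to a template

Let $(\hat b,\hat\tau)$ represent the sign pattern of $(b,\tau)$. The critical weights of each coordinate are ordered in the same way at $b$ and at $\hat b$.

If $X_l\equiv0$, set $\tilde w_l=0$. Otherwise, $w_l$ is a critical weight or lies between two consecutive ones. Let $\tilde w_l$ be the corresponding critical weight or midpoint at $\hat b$. For each value $a$ of $X_l$, the numbers $w_la$ and $\tilde w_la$ then have the same position relative to all corresponding marks.

It follows that $\tilde w_l$ is an undeleted option, and that it vanishes if $w_l$ does. The counts $N$ are unchanged at every $\omega$, and each $s_l$ changes by at most $1/d$. Hence $W$ changes by at most $2$, and the energy is at most $B+2\le2B$. Each test function changes by at most $2\varepsilon$, so (6) proves (a).

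For (b), let $U(w')=(\nu,z)\in\mathcal K$, and first consider the diffuse case.

- If $f^-(\nu,z)>0$, then $\mathrm{lo}_b(\nu)-\tau+\lfloor z\rfloor>0$. The same inequality holds at $(\hat b,\hat\tau)$, so (2) gives $\chi_{w',\theta'}=1$.
- If $f^+(\nu,z)<1$, then $\mathrm{hi}_b(\nu)-\tau+\lceil z\rceil<0$. The same argument gives $\chi_{w',\theta'}=0$.

In the atomic case, $z=\Delta(w')=0$, and the affine functions with $g=0$ give the claim directly.

Finally, symmetric tables have $\Delta\equiv0$. If $\theta=0$, then $\tau=0$. The affine function with $\nu=0$ and $g=0$ forces $\hat\tau=0$. □

## E Proof of Proposition 4

### E.1 Trimming preserves the sketch

The definition of $V_l$ gives
$$|V_l|\le6\pi,\qquad |\mathbb EV_l|\le2\pi\epsilon_l,\qquad \mathbb EV_l^2\le8\pi^2\epsilon_l.\tag{7}$$
For $z\in\mathcal Z$, we have $|zV_l|<0.19$, and hence $|M_l-1|<1/4$. The inequality $|e^x-1-x|\le|x|^2$, valid for $|x|\le1$, now yields
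$$|\log M_l|\le\epsilon_l,\qquad \|v_l\|^2=\mathbb E|\xi_l|^2\le\epsilon_l.\tag{8}$$

So the sketch entries of one option lie in $[\lambda/d,2]$. The vectors $v_l$ have disjoint supports, so $\sum_l|\langle g,v_l\rangle|\le(\sum_l\epsilon_l)^{1/2}$ for unit $g$. Thus every sketch entry of $\tilde w$ is at most $2B+1$.

We claim that each node of height $j$ retains a partial selection with two properties:

- it has no more nonzero weights than the corresponding part of $\tilde w$;
- its sketch agrees with the sketch of that part, entrywise, within a factor $e^{(j+1)\lambda/(h_0+1)}$.

This follows by induction. Adding positive vectors preserves a multiplicative bound, and trimming costs one further factor $e^{\lambda/(h_0+1)}$.

At the root we obtain a $k$-sparse $w'$ whose sketch entries are within $2\lambda(2B+1)$ of those of $\tilde w$. Its energy is at most $3B$. Use primes and tildes for quantities belonging to $w'$ and $\tilde w$. For each $(t,z)$, put $A=\sum_l\log M_l$ and $v=\sum_lv_l$. Since $\lambda=\alpha^3$ and $\dim\mathcal E\le2/\alpha^2$,
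$$|A'-\tilde A|\le\alpha,\qquad \|\mathrm{Proj}_{\mathcal E}(v'-\tilde v)\|\le\alpha.\tag{9}$$

### E.2 The sketch controls characteristic functions

Fix $t\in\mathcal T$ and $\zeta\in\{1,\eta\}$, and define
$$F(z)=\mathbb E\big[\zeta\,\big(e^{z\langle t,U(w')\rangle}-e^{z\langle t,U(\tilde w)\rangle}\big)\big].$$
For either selection, $\langle t,U\rangle=\sum_lV_l$. By (7) and independence, $|F|\le2e^{CB}$ on $\{|z|\le2\}$.

For $z\in\mathcal Z$, write
$$\mathbb E[\zeta e^{z\langle t,U\rangle}]=e^AY,\qquad Y=\mathbb E\Big[\zeta\prod_l(1+\xi_l)\Big].$$
By (8), $|A|\le3B$, $\|v\|^2\le3B$ and $|Y|\le e^{3B/2}$. If $\zeta=1$, then $Y=1$. If $\zeta=\eta$, expanding the product gives
$$Y=\mathbb E\eta+\sum_{q\ge1}T_q[v,\dots,v].$$
We compare this expression for $v'$ and $\tilde v$ in three steps.

1. The terms with $q>m$ contribute at most $\sum_{q>m}(3B)^{q/2}/\sqrt{q!}\le2^{-m}e^{6B}$, by the Cauchy–Schwarz inequality.
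2. A zero weight has $v_l=0$, so $v$ has at most $kn$ nonzero entries and $\|v\|_1\le\sqrt{3Bkn}$. By Proposition 2(b), replacing $T_q$ by $\hat T_q$, for $q\le m$, costs at most $2\alpha(3B)^{q/2}$.
3. By (1) and (9), $\|\hat T_q[v'-\tilde v,\cdot]\|_F\le\alpha(1+2\sqrt{3B})$. Changing one argument at a time gives
$$\big|\hat T_q[v',\dots,v']-\hat T_q[\tilde v,\dots,\tilde v]\big|\le q(3B)^{(q-1)/2}\alpha(1+2\sqrt{3B}).$$

Together with (9), these estimates show that
$$|F(z)|\le\kappa:=e^{CB}\big(2^{-m}+(CB)^m\alpha\big)\qquad(z\in\mathcal Z).$$

We have $B\le Q$ and $\log|\mathcal T|=O(Q\log(1/\varepsilon))$. Choose $C_1$ so that the second term in Lemma A.4 is at most $\varepsilon/(2|\mathcal T|)$. Then choose $C_2$, and finally $C_3$, so that $p\,100^p\kappa$ is also at most $\varepsilon/(2|\mathcal T|)$. We conclude that
$$|F(i)|\le\varepsilon/|\mathcal T|.\tag{10}$$

### E.3 Characteristic functions control test functions

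Let $f$ be a test function and let $P=4R$. For each $\nu\in\{0,\dots,P-1\}^{4Q}$, restrict $f(\nu,\cdot)$ to $[-R,R]$. Extend it by reflection to an $\varepsilon$-Lipschitz function of period $P$. Lemma A.2 approximates this function within $C\varepsilon$ by a trigonometric polynomial of degree at most $P$.

Extend the result periodically in $\nu$, and take its discrete Fourier expansion. We obtain a function
$$\bar f(\nu,z)=\sum_{t\in\mathcal T}c_te^{i\langle t,(\nu,z)\rangle}$$
that is within $C\varepsilon$ of $f$ on $\mathcal K$. It is bounded by $C$ for all integer $\nu$ and real $z$, so $|c_t|\le C$.

By (3), replacing $f$ by $\bar f$ changes each of the two expectations by at most $C\varepsilon$. Summing (10) over $t$ completes the proof. □

## F Proofs of Section 4

### F.1 Proof of Theorem 1

**Accuracy.** Condition on the event of Proposition 2. Fix a $k$-sparse $w$ and a threshold $\theta$. Take the template, $\tilde w$ and $f^\pm$ from Proposition 3, and take $w'$ from Proposition 4. The algorithm records the pair $(w',\theta')$.

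Proposition 4 with $\zeta=1$ and Proposition 3(a) give $\mathbb E(f^+-f^-)(U(w'))\le C\varepsilon$. By Proposition 3(b) and (3),
$$\mathbb E|\chi_{w',\theta'}-f^-(U(w'))|\le C\varepsilon .$$
Now apply Proposition 4 with $\zeta=\eta$ and $f=f^-$, together with Proposition 3(a). This gives
$$|\mathbb E[\eta\,\chi_{w',\theta'}]-\mathbb E[\eta\,\chi_{w,\theta}]|\le C\varepsilon .$$
By Proposition 2(a), the same bound holds for $G$. In the symmetric case, $\theta=0$ implies $\theta'=0$, so the pair survives Step 3.

If $\mathcal L$ is the recorded list, a fresh sample of size $O(\varepsilon^{-2}\log(2|\mathcal L|))$ estimates all its values of $G$ within $\varepsilon$, with probability $0.995$. The returned pair is therefore $C\varepsilon$-optimal. Dividing the accuracy parameter by a constant gives the stated guarantee.

**Cost.** The templates are defined by $(ndQ)^{O(1)}+O(R(4Q+1)^R)$ affine functions. By Lemma A.3, they can be listed in time $d^{O(Q)}2^{\mathrm{poly}(1/\varepsilon)}$. Each coordinate has $O(n(d+Q))$ options.

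A sketch has $J=O(|\mathcal T|p/\alpha^2)=2^{\mathrm{poly}(1/\varepsilon)}$ entries. For any partial selection, these lie in $[\lambda/d,2d]$. Hence a trimmed list has size at most
$$\big(C\lambda^{-2}\log^2(2d)\big)^J\le(C\lambda^{-2})^J(2J)!\cdot2d=d\cdot2^{2^{\mathrm{poly}(1/\varepsilon)}},$$
where we used $x^j\le j!\,e^x$. Each merge examines at most the square of this number of concatenations.

Computing $\mathcal E$ takes time $(d/\varepsilon)^{O(m)}$, with $m=O(\varepsilon^{-20})$. Finally, $\log|\mathcal L|\le2^{\mathrm{poly}(1/\varepsilon)}\log d$. Together with Proposition 2, these bounds give the stated time and sample size. □

### F.2 Proof of Corollary 1

Group the examples into disjoint pairs and form $(x-x',(y-y')/2)$. Apply the symmetric case of Theorem 1 with accuracy $\varepsilon r_0$. By Proposition 1, the loss in AUC is at most $\varepsilon r_0/(2r(1-r))\le\varepsilon$. □

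### F.3 Proof of Theorem 2

Maximum independent set in cubic graphs is APX-hard (Alimonti and Kann, 2000). Given a cubic graph on $d$ vertices with adjacency matrix $A$, let $\Sigma=I+\delta A$. Examples can be generated to any polynomial precision in polynomial time. Let $k\ge d/4$ be the independence number; the reduction tries every value of $k$.

Let $\rho(w)$ be the correlation between $\langle w,x\rangle$ and $\sum_lx_l$, with $\rho(0)=0$. Centered jointly Gaussian variables with correlation $\rho$ have sign correlation $\frac2\pi\arcsin\rho$. Proposition 1 therefore gives
$$\mathrm{AUC}(w)=\tfrac12+\tfrac2\pi\arcsin\big(\rho(w)/\sqrt2\big).$$
The derivative of this expression in $\rho$ exceeds $1/3$.

Suppose that $w$ has support $S$ spanning $e$ edges. Since $\Sigma\mathbf 1=(1+3\delta)\mathbf 1$, the Cauchy–Schwarz inequality gives
$$\rho(w)^2\le\frac{1+3\delta}d\,\mathbf 1^\top(I+\delta A_S)^{-1}\mathbf 1 .$$
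Moreover, $\|A_S\mathbf 1\|^2\le6e$, so
$$\mathbf 1^\top(I+\delta A_S)^{-1}\mathbf 1=|S|-2\delta e+\delta^2(A_S\mathbf 1)^\top(I+\delta A_S)^{-1}A_S\mathbf 1\le|S|-2\delta e+\frac{6\delta^2e}{1-3\delta}\le|S|-\delta e .$$

The indicator of a maximum independent set has correlation $\rho_*$, where $\rho_*^2=(1+3\delta)k/d\ge1/4$. If $w$ is $k$-sparse and $c_0\delta$-optimal, then $\rho(w)\ge\rho_*-3c_0\delta>0$ for small $c_0$. Hence $\rho(w)^2\ge\rho_*^2-6c_0\delta$, which implies
$$(k-|S|)+\delta e\le6c_0\delta d .$$
Deleting one endpoint of each edge from $S$ leaves an independent set of size at least
$$|S|-e\ge k-6c_0d\ge(1-24c_0)k .$$
For a sufficiently small absolute $c_0$, finding such a set in randomized polynomial time implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

It remains to check the conditioning. The square surrogate $\mathbb E[(1-\langle w,x-x'\rangle)^2\mid y=1,y'=-1]$ has Hessian $4\Sigma+aa^\top$. Here $a$ is the difference of the class means, and $\|a\|^2=8(1+3\delta)/\pi$. The condition number is at most $(1+2/\pi)(1+3\delta)/(1-3\delta)<3$. □
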